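\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Vsig}{V_{\mathrm{sigBSE}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{One Polytope Suffices for Commitment with Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Stackelberg leader can signal about her hidden action to a follower who may misreport his type. Li and Zhu showed that such a game has an approximate equilibrium near a vertex of one of the regions on which the follower's reports are constant. With $K$ types there are up to $K^K$ regions, and their argument examines the vertices of all of them. \emph{Can the right region be named in advance?} We show that it can. By the Cauchy--Schwarz inequality, one explicit commitment separates every pair of types that any commitment separates, and its region is optimal for every prior and every payoff function of the leader. This gives a short proof of the theorem, in which the leader's value is the value of a single linear program.
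\end{abstract}

\section{Introduction}\label{sec:intro}
In a signaling Bayesian Stackelberg game (\texttt{sigBSG}), each player knows something that the other does not. The leader commits to a mixed strategy and to one signaling scheme for each type that the follower might report. The follower makes the report whose scheme is most useful to him, and he resolves ties by a fixed rule, such as taking the smallest index. Since this rule need not favor the leader, her payoff may have no maximum.

The main theorem of Li and Zhu \cite[Theorem 2]{LZ} says that an $\epsilon$-equilibrium nevertheless lies in a finite set of approximate vertices, and it bounds the time needed to find one. Their proof first reduces to finitely many beliefs. It then partitions the commitments by the reports they induce, shows that the payoff is piecewise linear, and compares the vertices of all the pieces.

We keep the reduction, which we reprove in a few lines, and replace the rest by one observation: \emph{two types either always make the same report or are separated by one fixed commitment.} This has two benefits. 1) The proof involves one polytope and one linear function. It needs no analysis of a discontinuous payoff across a partition, and no enumeration or counting of vertices. 2) The conclusion is stronger. The optimal region is explicit, and two linear programs replace the search.

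The one-polytope argument covers both tie-breaking rules written down in \cite{LZ}. If each type may use an unrelated rule, the theorem still follows (Corollary~\ref{cor:rules}), but we then loop over regions as Li and Zhu do. Their separate results on online learning are not treated here.

\section{A Running Example}\label{sec:example}
The following game shows the idea; the proof does not depend on it. There are two equally likely types, with the payoffs in Table~\ref{tab:payoff}. A belief is the probability $p$ of action $i_2$, and $[p]$ denotes the point mass at $p$. At belief $p$ the two types earn
\[
f_1(p)=\max\{1-3p,\,0,\,3p-2\},\qquad f_2(p)=\max\{1-ap,\,0,\,3p-2\}.
\]
The leader wants $j_0$ to be played. Type 1 plays it when $p\le 1/3$, and type 2 when $p\ge 2/3$.

\begin{table}[h]
\centering
\caption{Payoffs (leader, follower), with a parameter $a\in\{3,4\}$.}\label{tab:payoff}
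\medskip
\begin{tabular}{|c|c|c|c|}\hline
Type 1 & $j_0$ & $j_1$ & $j_2$\\\hline
$i_1$ & $(1,1)$ & $(0,0)$ & $(0,-2)$\\\hline
$i_2$ & $(1,-2)$ & $(0,0)$ & $(0,1)$\\\hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|c|}\hline
Type 2 & $j_0$ & $j_1$ & $j_2$\\\hline
$i_1$ & $(1,-2)$ & $(0,0)$ & $(0,1)$\\\hline
$i_2$ & $(1,1)$ & $(0,0)$ & $(0,1-a)$\\\hline
\end{tabular}
\end{table}

Suppose that the leader mixes equally and that reports 1 and 2 induce the distributions of beliefs
\[
z^1=\tfrac34[\tfrac13]+\tfrac14[1],\qquad z^2=\tfrac14[0]+\tfrac34[\tfrac23].
\]
Each type values each report at $1/4$. Truthful reporting is therefore optimal, and it would give the leader $3/4$. Under the smallest-index rule, however, both types report 1.

If $a=3$, this cannot be repaired. The types have the same preferences over information, so they always make the same report. No belief makes both play $j_0$, so the leader gets at most $1/2$. Thus the usual linear program over truthful commitments can give the wrong value.

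If $a=4$, the commitment $w^1=[\frac14]$, $w^2=\frac14[0]+\frac34[\frac13]$ separates the types: type 1 is indifferent and reports 1, while type 2 strictly prefers report 2. The same is true of $(1-t)z+tw$ for $0<t\le1$, which pays the leader $3/4-t/4$.

She cannot reach $3/4$. If she plays $i_2$ with probability $x$, Markov's inequality bounds the two types' probabilities of playing $j_0$ by $\frac32(1-x)$ and $\frac32x$, whose average is $3/4$. Equality requires type 1 to choose a distribution on $\{\frac13,1\}$ and type 2 a distribution on $\{0,\frac23\}$. But $f_1=f_2$ at these four points, so the types would make the same choice between the two.

\subsection{Related Works}
\paragraph{Signaling Commitment} When an indifferent follower reports truthfully, the revelation principle \cite{Myerson} leads to a linear program. This was done for Stackelberg games by Xu et al.\ \cite{Xu}, for persuasion by Castiglioni, Marchesi and Gatti \cite{CMG}, and for a general convex model by Gan et al.\ \cite{Gan}. As the example shows, these results do not give the theorem under the smallest-index rule. Whitmeyer \cite{Whitmeyer} studies in general how the revelation principle depends on favorable selection. We know of no proof of the theorem other than that in \cite{LZ}.

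\paragraph{Information Design} The description of signaling by distributions of beliefs follows Kamenica and Gentzkow \cite{KG}. The reduction to finitely many beliefs (our Lemma~\ref{lem:split}) appears in \cite{CCMG}, \cite[Lemma 1]{CMG} and \cite[Lemma 1]{LZ}. Approximate vertices of regions that are not closed were used earlier by Balcan et al.\ \cite{BBHP}.

\paragraph{Separating Menus} Building a menu that separates distinct preferences, and using it with small probability, is an idea of Abreu and Matsushima \cite{AM}; see also Bergemann and Morris \cite{BM}. Von Stengel and Zamir \cite{vSZ} use a similar mixture to remove ties in leadership games. Our menu is a form of the spherical scoring rule (see \cite{GR}). What we add is that these ideas identify an optimal region in every \texttt{sigBSG}, with no genericity assumption.

\section{Signaling in Bayesian Stackelberg Games}\label{sec:model}
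We use the belief formulation of \cite[Section 4]{LZ}. Write $[K]=\{1,\dots,K\}$, and let $\ip{g}{\rho}$ be the expectation of a function $g$ under a distribution $\rho$. On a finite set this is the usual inner product. All norms are Euclidean.

\subsection{The Model}
The leader has $M$ actions and the follower has $N$. The follower has type $k\in[K]$ with probability $\mu_k$. A belief is a point $b$ of the probability simplex $\Xi\subset\R^M$. If the follower plays $j$ at belief $b$, the leader expects $L(b,j)$ and type $k$ expects $F^k(b,j)$; both are linear in $b$. Each type plays a best response, with ties between \emph{actions} resolved in the leader's favor and then by index. Let $f_k(b)$ and $v_k(b)$ be the resulting payoffs of type $k$ and of the leader.

A commitment is a tuple $\pi=(\pi^1,\dots,\pi^K)$ of Borel distributions on $\Xi$ with a common mean. The mean is the leader's mixed strategy, and $\pi^l$ is the distribution of beliefs after report $l$. Let $\Pi$ be the set of commitments.

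\subsection{The Solution Concept}
Type $k$ makes a report $l=\psi_k(\pi)$ that maximizes $\ip{f_k}{\pi^l}$. Ties between \emph{reports} are resolved by a fixed priority order. After renaming the reports, we may assume that the smallest index wins. Orders that depend on the type are treated in Corollary~\ref{cor:rules}. We write $\psi(\pi)$ for the map $k\mapsto\psi_k(\pi)$.

\begin{definition}
The leader's payoff is $V(\pi)=\sum_k\mu_k\ip{v_k}{\pi^{\psi_k(\pi)}}$, and $\Vsig=\sup_{\pi\in\Pi}V(\pi)$. A commitment $\pi$ is an $\epsilon$-equilibrium if $\Vsig-V(\pi)\le\epsilon$.
\end{definition}

The theorem refers to the following objects. For $\bj\in[N]^K$, let $\Xi_{\bj}$ be the polytope of beliefs at which $j_k$ maximizes $F^k(b,\cdot)$ for every $k$. Let $\hat\Xi$ be the set of all vertices of these polytopes, and put $n=|\hat\Xi|$. The commitments supported on $\hat\Xi$ form a polytope $\widehat\Pi\subset\R^{Kn}$, and we also regard $f_k$ and $v_k$ as vectors indexed by $\hat\Xi$. The region of a map $\gamma:[K]\to[K]$ is\footnote{The maps are called surjective in \cite{LZ}. We allow all $K^K$ maps, in agreement with the time bound there. This is necessary: for $a=3$ in Section~\ref{sec:example}, no commitment induces a surjective map.}
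\[
\cP^\gamma=\{\pi\in\widehat\Pi:\psi(\pi)=\gamma\}.
\]
Given $\epsilon>0$, put $C=\max_k\|v_k\|$ and $\delta=\epsilon/C$ (any $\delta>0$ if $C=0$). For each extreme point $z$ of the closure of a region $\cP^\gamma$, choose a \emph{representative} of $(\gamma,z)$. It is $z$ itself if $z\in\cP^\gamma$, and otherwise an arbitrary point of $\cP^\gamma$ within distance $\delta$ of $z$. Let $\Pi^\delta$ be the set of representatives.

Theorems 1 and 2 of \cite{LZ} state that the supremum is finite, that $\Pi^\delta$ contains an $\epsilon$-equilibrium, and that one can be found in time
\begin{equation}\label{eq:old}
O\left(\binom{K^{K+2}}{Kn}K^K\right).
\end{equation}
Since this bound is expressed in $K$ and $n$, we take $\hat\Xi$, the vectors $f_k$ and $v_k$, $\mu$ and $\epsilon$ as the input. Appendix~\ref{app:compare} checks that our conclusions imply these statements, including the strict inequality that \cite{LZ} uses to define an $\epsilon$-equilibrium.

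\section{Equilibrium Characterization}\label{sec:proof}
We first move all beliefs to $\hat\Xi$.

\begin{lemma}\label{lem:split}
For every $\pi\in\Pi$ there is $\hat\pi\in\widehat\Pi$ with $\psi(\hat\pi)=\psi(\pi)$ and $V(\hat\pi)\ge V(\pi)$.
\end{lemma}
\begin{proof}
In each $\pi^l$, group the beliefs by the profile $\bj$ of actions that the types play. A group of positive mass has its conditional mean in $\Xi_{\bj}$. Replace it by a measure on the vertices of $\Xi_{\bj}$ with the same mass and mean. On $\Xi_{\bj}$ the function $f_k=F^k(\cdot,j_k)$ is linear, so every $\ip{f_k}{\pi^l}$ is unchanged, and so are the reports. Also $v_k\ge L(\cdot,j_k)$ on $\Xi_{\bj}$, with equality on the group, so no $\ip{v_k}{\pi^l}$ decreases.
\end{proof}

The next lemma supplies, for every game, a commitment that plays the role of $w$ in the example.

\begin{lemma}\label{lem:sep}
There is $w\in\widehat\Pi$ such that any two types who make the same report at $w$ make the same report at every $\pi\in\widehat\Pi$.
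\end{lemma}
\begin{proof}
Let $D=\{d\in\R^{\hat\Xi}:\sum_b d(b)\,b=0\}$. The entries of each $d\in D$ sum to zero, because those of each belief sum to one. Let $u_k$ be the orthogonal projection of $f_k$ onto $D$, scaled to unit length unless it is zero. Any two components of a commitment in $\widehat\Pi$ differ by an element of $D$, so type $k$ ranks them by $\ip{u_k}{\cdot}$. Hence types with the same $u_k$ always make the same report.

List the distinct vectors among the $u_k$ as $a_1,\dots,a_m$, with $0$ first if it occurs, and put $a_l=0$ for $m<l\le K$. Define
\[
w^l=\frac{\mathbf 1+a_l}{n},\qquad l\in[K].
\]
Since $a_l\in D$ and $\|a_l\|\le1$, these are probability vectors with a common mean. Suppose that $u_k=a_l$ with $l\le m$. If $u_k\ne0$, then $l$ is the only optimal report of type $k$ at $w$, by Cauchy--Schwarz. If $u_k=0$, then all reports tie and he reports $1=l$. So types with different $u_k$ make different reports at $w$.
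\end{proof}

For a map $\gamma$, let $\cQ^\gamma\supseteq\cP^\gamma$ be the feasible polytope of the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{\pi\in\widehat\Pi}\quad & V_\gamma(\pi):=\sum_k\mu_k\ip{v_k}{\pi^{\gamma(k)}}\\
\text{subject to}\quad & \ip{f_k}{\pi^{\gamma(k)}-\pi^l}\ge0\quad\text{for all }k,l\in[K].
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma=\psi(w)$, with $w$ from Lemma~\ref{lem:sep}, and let $z$ be an optimal vertex of \eqref{eq:lp}. Then $\cQ^\gamma$ is the closure of $\cP^\gamma$, and $\Vsig=V_\gamma(z)$. For every $\epsilon>0$, the representative of $(\gamma,z)$ in $\Pi^\delta$ is an $\epsilon$-equilibrium, however it is chosen. For rational data, a representative can be found with two linear programs, in time polynomial in $K$, $n$ and the bit length of the data.
\end{theorem}
\begin{proof}
\emph{No commitment pays more than $V_\gamma(z)$.} By Lemma~\ref{lem:split} it is enough to consider $\pi\in\widehat\Pi$. Move the component that type $k$ chooses to position $\gamma(k)$:
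\[
\rho^{\gamma(k)}=\pi^{\psi_k(\pi)}\ \text{ for }k\in[K],\qquad \rho^l=\pi^1\ \text{ for all other }l.
\]
This is well defined by Lemma~\ref{lem:sep}. Every component of $\rho$ is a component of $\pi$, so $\rho\in\cQ^\gamma$. Thus $V(\pi)=V_\gamma(\rho)\le V_\gamma(z)$.

\emph{The bound is approached in $\cP^\gamma$.} Let $y\in\cQ^\gamma$ and $0<t\le1$. Report $\gamma(k)$ is optimal for type $k$ at both $y$ and $w$, and at $w$ it is strictly better than every report of higher priority. By linearity, $(1-t)y+tw\in\cP^\gamma$. Hence $\cQ^\gamma$ is the closure of $\cP^\gamma$. For $\pi\in\cP^\gamma$ we have
\begin{equation}\label{eq:loss}
V_\gamma(z)-V(\pi)=\sum_k\mu_k\ip{v_k}{z^{\gamma(k)}-\pi^{\gamma(k)}}\le C\|z-\pi\|.
\end{equation}
Letting $\pi\to z$ gives $\Vsig=V_\gamma(z)$, and a representative of $(\gamma,z)$ loses at most $C\delta\le\epsilon$.

\emph{Computation.} The projections of the $f_k$ onto $D$ are rational, and $\gamma$ is found by testing which of them are zero and which are positive multiples of one another. Solve \eqref{eq:lp} for $z$. The preceding paragraph uses only that $w\in\cP^\gamma$, so we may avoid square roots by replacing $w$ with a rational point of $\cP^\gamma$. To get one, maximize $s\in[0,1]$ subject to
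\begin{equation}\label{eq:slack}
w\in\cQ^\gamma,\qquad \ip{f_k}{w^{\gamma(k)}-w^l}\ge s\quad\text{whenever type $k$ gives $l$ priority over $\gamma(k)$}.
\end{equation}
The $w$ that are feasible with some $s>0$ are exactly the points of $\cP^\gamma$. Output $z$ if $\psi(z)=\gamma$. Otherwise output $(1-t)z+tw$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ with $t\|w-z\|<\delta$. Both programs have polynomial size, since $\hat\Xi$ contains the vertices of $\Xi$ and so $M\le n$. An optimal vertex of a rational linear program over a polytope can be found in polynomial time \cite{Schrijver}.
\end{proof}

The map $\gamma$ depends only on the follower's payoffs. If the vectors $u_k$ are distinct, it is a permutation, and \eqref{eq:lp} is the program over truthful commitments with the reports renamed. Otherwise, the only extra restriction is that types with the same $u_k$ share a scheme. These are the cases $a=4$ and $a=3$ of the example.

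The inequalities in Appendix A of \cite{LZ} describe a second rule, in which each type gives first priority to the truth. We cover it together with all other orders that depend on the type.

\begin{corollary}\label{cor:rules}
Let each type have his own priority order. Then Theorem~\ref{thm:main} holds for a suitable $\gamma$, which can be found with at most $2K^K$ linear programs of the same size. If each type gives first priority to the truth, then $\gamma$ can be taken to be the identity, and $z$ is an exact equilibrium.
\end{corollary}
\begin{proof}
Among the maps with $\cP^\gamma\ne\emptyset$, a condition tested by \eqref{eq:slack}, take one for which \eqref{eq:lp} has the largest value. The upper bound follows from Lemma~\ref{lem:split}, since each $\pi\in\widehat\Pi$ lies in $\cQ^{\psi(\pi)}$. The rest of the proof applies with any $w\in\cP^\gamma$. If the truth has first priority, any $w\in\widehat\Pi$ with identical components induces the identity map. It therefore has the property in Lemma~\ref{lem:sep}, and moreover $\cP^{\mathrm{id}}=\cQ^{\mathrm{id}}$.
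\end{proof}

Finally, we recover the comparison with the game without signaling \cite[Corollary 1]{LZ}, whose value is $V_{\mathrm{BSE}}=\max_{x\in\Xi}\sum_k\mu_kv_k(x)$.

\begin{corollary}
Under any priority orders, $\Vsig\ge V_{\mathrm{BSE}}$.
\end{corollary}
\begin{proof}
If every component of $\pi$ is the point mass at $x$, then $V(\pi)=\sum_k\mu_kv_k(x)$.
\end{proof}
For $a=4$ in the example, $\Vsig=3/4$ is not attained and $V_{\mathrm{BSE}}=1/2$. So the inequality can be strict, and $\epsilon$ cannot be removed from Theorem~\ref{thm:main}.

\section{Conclusion}
A common tie-breaking order lowers the leader's value in only one way: she must offer the same scheme to types with the same preferences over information. Every other tie can be resolved as she wishes, at arbitrarily small cost, by mixing in one separating commitment. The equilibrium characterization then follows from the fact that a linear function on a polytope is maximized at a vertex.

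\appendix
\section{Comparison with the Original Statement}\label{app:compare}
\paragraph{The Time Bound} If $n\ge K^{K+1}$, the binomial coefficient in \eqref{eq:old} is $0$ or $1$ however large the input is, so the bound cannot be read literally. Our bounds hold in that range too. If $n<K^{K+1}$, then $K\le Kn\le K^{K+2}-K$, and
\[
\binom{K^{K+2}}{Kn}\ge\binom{K^{K+2}}{K}\ge(K^{K+1})^K\ge\max\{K,n\}^K.
\]
In this range only finitely many pairs $(K,n)$ have $K$ below a given degree. Hence every fixed polynomial in $K$ and $n$ is at most a constant times the binomial coefficient. The running times in Theorem~\ref{thm:main} and Corollary~\ref{cor:rules} are therefore within \eqref{eq:old}, apart from the dependence on bit length, which \eqref{eq:old} does not record. With arbitrary real data, $z$ can be found by listing the vertices of $\cQ^\gamma$, which is part of the search in \cite{LZ}. Note that $n$ can be exponential in the size of the payoff matrices.

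\paragraph{The Strict Inequality} In \cite{LZ} an $\epsilon$-equilibrium must lose strictly less than $\epsilon$. The output of our algorithm does, by \eqref{eq:loss}, since its distance from $z$ is less than $\delta$.

Every other choice of $\Pi^\delta$ also contains such a point. Suppose that the representative $\pi$ of $(\gamma,z)$ loses exactly $\epsilon$. By \eqref{eq:loss}, $\|z^{\gamma(k)}-\pi^{\gamma(k)}\|=\delta$ whenever $\mu_k>0$. As $\|z-\pi\|\le\delta$, all these types make the same report. Then $V_\gamma(z)$ is an average of the numbers $\sum_k\mu_kv_k(b)$ over $b\in\hat\Xi$. For the best such $b$, the commitment whose components are all the point mass at $b$ is therefore an exact equilibrium. It is a vertex of $\widehat\Pi$, hence of the closure of its own region, and so it belongs to $\Pi^\delta$.

\end{document}
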